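# The Optimal Fault-Tolerance Exponent of Efficient Byzantine-Resilient State Estimation under Conditioning Bounds, Unless NP ⊆ RQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents takes noisy linear measurements of a vector in $\mathbb R^d$, and up to $b$ agents are Byzantine. We ask how large $b$ can be if estimation must be computationally efficient. Let the observation matrices be known and have norm at most one. Suppose that the average Gramian of every half of the agents dominates both $\mu I$ and $1/\kappa$ times the average Gramian of the whole network, and put $D=\min\{d,\kappa,\mu^{-1/2}\}$. On a complete graph, classical decoders tolerate a fraction $\Omega(1/D)$ of faults in polynomial time. In exponential time they tolerate a fraction $1/4$, with a number of measurements polynomial in $1/\mu$ and $\log n$. We prove a matching lower bound. Unless NP has randomized quasi-polynomial-time algorithms, no quasi-polynomial-time estimator tolerates a fraction $D^{-1+\delta}$ in the worst case, for any fixed $\delta>0$. This holds even for centralized estimators with noiseless scalar measurements. When $\kappa$ and $1/\mu$ are powers of $d$, it determines the optimal exponent in all three parameters at once.

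## I. Introduction

In cooperative state estimation, each agent sees a small part of an unknown parameter $\theta^*\in\mathbb R^d$ and relies on the other agents for the rest. If some of them lie, the measurements must be redundant. With unlimited computation at a fusion center, the required amount is known: the parameter must remain observable after any $2b$ agents are removed [2], [3].

Efficient algorithms ask for much more. Methods built on vector consensus lose a factor $d$ in the number of faults [4], [5]. Su and Shahrampour [1] set out to avoid this loss. They obtained finite-time guarantees for local gradient steps combined with coordinate-wise trimming, under a diagonal-dominance condition. They closed by asking for the weakest condition on the observation matrices under which the problem can be solved. Other efficient methods dispense with diagonal dominance, but their tolerance deteriorates with a condition number [6], [7].

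Is the loss of a dimension or a condition number a defect of these methods, or must every efficient estimator pay it? Hardness under a rank condition alone would not settle this question. An observable system may be so ill-conditioned that no polynomial number of noisy measurements is useful. Such an instance also says nothing about algorithms whose running time depends on the conditioning, as that of iterative methods does. A satisfactory answer needs hard instances whose conditioning is as good as the known algorithms permit. We construct such instances.

### A. Our Contributions

We describe the observation matrices by the dimension $d$, a relative condition number $\kappa$, and an observability margin $\mu$ (Assumption 1). Let $D=\min\{d,\kappa,\mu^{-1/2}\}$.

Our main result is Theorem 2. Assuming $\mathrm{NP}\not\subseteq\mathrm{RQP}$, it rules out efficient worst-case estimation at a Byzantine fraction $D^{-1+\delta}$, for every fixed $\delta>0$. The hard instances satisfy the conditioning bounds even on every set of $\varepsilon n$ agents, for any fixed $\varepsilon>0$. Nothing is assumed about the form of the estimator or of its messages.

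Theorem 1 records the matching guarantees on complete graphs. They follow from standard arguments for least absolute deviations and random sampling. Thus, under the same complexity assumption, the better of these two decoders has the optimal worst-case exponent whenever $\kappa$ and $1/\mu$ are powers of $d$ (Corollary 1).

The main technical step is Lemma 4. It hides a vector with at most $N^{\eta}$ nonzero entries in an affine subspace of $\mathbb R^N$. Every direction of that subspace has its $\ell_1$ mass spread almost as widely as possible.

### B. Related Literature

Sparse observability and its convex relaxations are studied in [2], [3], following the $\ell_1$ decoder of Candès and Tao [8]. Decoding by random sampling is classical [9]. Mao et al. [10] prove that secure state reconstruction is NP-hard in general. Guruswami and Raghavendra [11] prove hardness for almost satisfiable sparse linear systems. These results do not provide the redundancy or the conditioning considered here.

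Hardt and Moitra [12] identify a computational breakdown point for robust subspace recovery, based on Small Set Expansion. Their threshold depends on dimensions, and their lower bound concerns detecting a subspace with many inliers. Low-degree and statistical-query lower bounds for robust regression appear in [13], [14]. They concern random designs and restricted models of computation. The condition number in [13] is that of the covariate covariance, which differs from our $\kappa$.

The closest reduction that we build on is that of Bhattiprolu, Guruswami, Lee, and Ren [15]. They prove inapproximability of the sparsest vector in a real subspace, within $2^{\log^{1-\epsilon}N}$ under a quasi-polynomial assumption. Recent preprints address stronger approximation factors for codes and lattices [16], [17], unique shortest vectors and bounded distance decoding [18], and subspace distortion [19]. We use none of their theorems, and we claim no priority for a gap in support size alone. Our threshold needs a unique sparse vector together with a nearly optimal quantitative spread bound. To our knowledge, the threshold is new.

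Several tools are borrowed. The hash family and its expansion proof are due to Kalev and Ta-Shma [20]. The use of expanders to preserve $\ell_1$ norms is due to Berinde et al. [21]. Consistent local tables are in the spirit of Sherali and Adams [22], and constrained tensor codes appear in [23], [15]. Our truncation of a tensor product imitates Smolyak's sparse grids [24].

## II. Problem Formulation

### A. Network Model

Agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over a graph, which is complete until Section V. All agents know $b$ and all the observation matrices. This knowledge only strengthens the lower bound.

### B. Observation Model

As in [1], agent $i$ observes
$$y_i(t)=H_i\theta^*+w_i(t),\qquad H_i\in\mathbb R^{n_i\times d}.$$
For each agent the noise is i.i.d. over time, has mean zero, and satisfies $\|w_i(t)\|_2\le C$. For a nonempty set $S$ of agents, let
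$$M_S=\frac1{|S|}\sum_{i\in S}H_i^\top H_i .$$

**Assumption 1.** Each $H_i$ has operator norm at most one, and every $S$ with $|S|\ge n/2$ satisfies
$$M_S\succeq M_{\mathcal V}/\kappa,\qquad M_S\succeq\mu I,$$
where $\kappa\ge1$ and $0<\mu\le1$.

The first inequality limits the relative loss of information, in any direction, when half of the agents are discarded. The second is an absolute bound on the information that remains.

### C. Fault Model

An unknown set $\mathcal A$ of at most $b$ agents is controlled by an adversary who knows $\theta^*$ and the history of the execution. These agents may send arbitrary messages, and different ones to different recipients. The other agents are called good. Our lower bound uses only a weak attack, in which the faulty agents run the prescribed program on false measurements.

### D. Efficient vs. Unrestricted Estimation

Inputs are rational, and time is counted in bit operations. Quasi-polynomial time means $2^{(\log L)^{O(1)}}$ on inputs of length $L$. RQP is the corresponding randomized class with one-sided error. The hypothesis $\mathrm{NP}\not\subseteq\mathrm{RQP}$ is stronger than $\mathrm P\ne\mathrm{NP}$, and it follows from the randomized Exponential Time Hypothesis.

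**Remark 1.** The complete-graph condition of [1] implies $\sum_{i\notin\mathcal A}H_i^\top H_i\succ bI$, because the spectral norm of a symmetric matrix is at most its largest absolute column sum. For scalar measurements with $\|H_i\|_2\le1$, taking traces gives $b<n/d$. In that case the factor $d$ is therefore present in [1] as well.

## III. Byzantine-Resilient State Estimation

The following procedure combines two classical decoders. Here $c_0$ is a sufficiently large absolute integer and $\zeta\in(0,1)$ is a failure probability.

**Algorithm 1** (good agent $i$, time $t$).

1. Send $\frac1t\sum_{s\le t}y_i(s)$ to all agents, including $i$.
2. Let $m_j$ be the message received from $j$. Replace a missing or malformed message by zero.
3. Compute $x_i(t)$ by one of the following rules.
   - **Rule L.** Minimize $\sum_j\|H_jx-m_j\|_2$.
   - **Rule S.** Draw $c_0d$ agents uniformly with replacement and fit their messages by least squares. Do this $\lceil2e^{2c_0db/n}\log(2/\zeta)\rceil$ times. Return the fit for which the $(b+1)$-st largest of the $n$ residuals $\|H_jx-m_j\|_2$ is smallest.

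## IV. Finite-time Guarantees and Their Limit for Complete Networks

### A. What Can Be Achieved

Let $\Delta_t=C\big(1+\sqrt{2\log(2n/\zeta)}\big)/\sqrt t$.

**Theorem 1.** *Suppose that Assumption 1 holds and the graph is complete. For each good agent $i$ and time $t$, each of the following holds with probability at least $1-\zeta$.*

*(a) If $b/n\le\max\{1/(64\kappa),\sqrt\mu/8\}$, Rule L gives $\|x_i(t)-\theta^*\|_2\le8\Delta_t/\sqrt\mu$.*

*(b) If $b/n\le1/4$, Rule S gives $\|x_i(t)-\theta^*\|_2\le5\Delta_t/\mu$.*

Rule L is a convex program, and Rule S takes polynomial time when $b/n=O((\log d)/d)$. Hence a fraction $1/(64D)$ can be tolerated in polynomial time. Part (b) also shows that there is no statistical obstacle up to a fraction $1/4$.

### B. Auxiliary Lemmas

For a real vector $u$, let $\|u\|_0$ be the size of its support. Let $\sigma_K(u)$ be its $\ell_1$ norm after its $K$ largest entries in absolute value are deleted. The *$K$-truncation* of $u$ keeps only those $K$ entries. We also write
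$$[u]=\sum_x\sqrt{|u(x)|}.$$

The *pushforward* of $u$ under a map $g$ is the vector $y\mapsto\sum_{x:g(x)=y}u(x)$. Taking a pushforward increases neither $\|u\|_1$ nor $\|u\|_0$.

Let $p$ be prime. A family of maps $(g_\beta)_{\beta\in\mathbb F_p}$ is *$K_0$-expanding* if
$$\sum_\beta|g_\beta(S)|\ge\tfrac78\,p\,|S|\quad\text{whenever }|S|\le K_0 .$$
Its bipartite graph joins each input $x$ to the $p$ outputs $(\beta,g_\beta(x))$. For a bipartite graph and a function $u$ on its inputs, $\Gamma u$ assigns to each output the sum of $u$ over its neighbors. Expansion is preserved if every input carries an additional label that is copied to the output.

**Lemma 1** (after [20]). *Let $r\le m$ and $h$ be positive integers with $p\ge32mrh$. Identify $\mathbb F_p^m$ with the polynomials of degree less than $m$. Then the linear maps*
$$g_\beta(f)=\big(f(\beta),f'(\beta),\dots,f^{(r-1)}(\beta)\big)$$
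*form an $h^r$-expanding family.*

**Lemma 2.** *Let $p\ge8$.*

*(a) Consider a bipartite graph with input degrees at most $p$, and a function $u$ on its inputs with values in a seminormed space. If every $S\subseteq\operatorname{supp}u$ has at least $\frac34p|S|$ neighbors, then $\sum_x\|u(x)\|\le\sum_y\|\Gamma u(y)\|$.*

*(b) For a $K_0$-expanding family, every real vector $u$ and every integer $K\ge0$ satisfy*
$$\sigma_K(u)\le\sigma_K(\Gamma u)+(p+1)\,\sigma_{K_0}(u).$$

A *Boolean system* of size $m=2^\tau$ is a system $Ba=\xi$ of $m$ integer linear equations in $a\in\{0,1\}^m$, in which every entry of $Ba-\xi$ lies in $[-3,3]$ for every Boolean $a$. Fix an integer $k\ge2$, take $m$ sufficiently large in terms of $k$, and set
$$J=20k,\quad (64m^2)^J\le p\le2(64m^2)^J,\quad A=p^{20\tau},\quad K=A^k, \tag{1}$$
with $p$ prime.

The next lemma encodes a Boolean system as a subspace in which every nearly sparse vector is close to a combination of solutions.

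**Lemma 3.** *From a Boolean system one can construct, in time $2^{O(\tau^2)}$, a rational subspace $\mathcal C$ with the following properties.*

1. *Each $f\in\mathcal C$ consists of $W\le p^{2\tau+3}$ tables with $A^J$ entries each. All its tables have the same sum, denoted $\mathfrak m(f)$.*
2. *Each solution $a$ has an associated vector $x_a\in\mathcal C$, with a single $1$ in each table and zeros elsewhere.*
3. *Every $f\in\mathcal C$ is within $\ell_1$ distance $p^{7\tau+5}\sigma_K(f)$ of the span of the vectors $x_a$.*

Here $K$ is only about the twentieth root of the length of $f$. A tight threshold requires an exponent close to one, with almost no loss in $\ell_1$ norm. Call $v\in\mathbb R^N$ *$\eta$-spread* if
$$[v]^2\ge N^{1-\eta}\|v\|_1 . \tag{2}$$
The Cauchy–Schwarz inequality gives $[v]^2\le\|v\|_0\|v\|_1$. Thus (2) is within a factor $N^\eta$ of the best possible, and it forces $\|v\|_0\ge N^{1-\eta}$ when $v\ne0$.

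**Lemma 4.** *Fix $\eta>0$. From a sufficiently large Boolean system one can construct, in time $2^{O(\tau^2)}$, a rational subspace $\mathcal W\subseteq\mathbb R^N$ with $N\ge m$, and a rational linear functional $\mathfrak m$, such that:*

1. *If the system has no solution, every $v\in\mathcal W$ is $\eta$-spread.*
2. *If it has exactly one solution, every $v\in\mathcal W$ with $\mathfrak m(v)=0$ is $\eta$-spread. Moreover, $\mathcal W$ contains a vector $x\in\{0,1\}^N$ with $\mathfrak m(x)=1$ and $\|x\|_0\le N^\eta$.*

### C. What Cannot Be Achieved

**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1/2]$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no randomized algorithm with running time quasi-polynomial in $D$ and the input length solves the following problem for all sufficiently large integers $D$.*

*The input consists of $D$, rows $H_1,\dots,H_n\in\mathbb Q^{1\times d}$, and $y\in\mathbb Q^n$. It is promised that:*

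- *$d\le D$, $n\le D^2$, and $\|H_i\|_2\le1$ for all $i$;*
- *every $S$ with $|S|\ge\varepsilon n$ satisfies $M_S\succeq M_{\mathcal V}/D$ and $M_S\succeq D^{-2}I$;*
- *for some $\theta^*$ with $\|\theta^*\|_2\le1$, we have $y_i=H_i\theta^*$ for all but at most $D^{-1+\delta}n$ agents.*

*The algorithm must output, with probability at least $1/10$, a vector within Euclidean distance $1/2$ of $\theta^*$.*

The constant estimate $0$ has error at most one. So even halving the trivial error bound is hard, although the fraction of faults tends to zero and there is no noise.

Say that an estimator *tolerates* a fraction $\alpha$ on a class of observation matrices if it achieves the accuracy and success probability of Theorem 2 on that class, whenever $\|\theta^*\|_2\le1$ and at most $\alpha n$ noiseless measurements are corrupted.

**Corollary 1.** *Fix $a,c,\delta>0$ and let $e_*=\min\{1,a,c\}$. Consider, for all sufficiently large $d$, the observation matrices satisfying Assumption 1 with $\kappa=d^a$ and $\mu=d^{-2c}$. A fraction $d^{-e_*}/64$ can be tolerated in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, a fraction $d^{-e_*+\delta}$ cannot be tolerated in quasi-polynomial time.*

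For example, take $\kappa=d^{0.01}$ and $\mu=1/d$. Then the efficient tolerance has exponent $-0.01$, while unrestricted computation tolerates one quarter of the agents.

## V. Finite-time Guarantees and Their Limit for Incomplete Networks

Suppose that the graph is known and that every ordered pair of agents is joined by $2b+1$ internally disjoint paths. Send each message along these paths and take a majority, as in [25]. Every good agent's message is then delivered correctly, so Theorem 1 holds with a delay of at most $n$ rounds.

The lower bound applies to every efficiently constructible family of graphs. Suppose that a protocol brings each good agent within $1/2$ of $\theta^*$ with probability at least $2/3$, using quasi-polynomial total computation and communication. Given an input of Theorem 2, simulate the protocol with agent $i$ measuring $y_i$ in every round. Return the estimate of a uniformly random agent. For large $D$, that agent is good with probability at least $1/2$, so the simulation solves the problem of Theorem 2.

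Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, then, no protocol tolerating a fraction $D^{-1+\delta}$ on these instances can combine polynomial-time rounds with an error bound $\operatorname{poly}(n,d,1/\mu)\,t^{-\gamma}$, for any fixed $\gamma>0$.

## VI. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{RQP}$, we determined the worst-case fault-tolerance exponent of efficient state estimation under polynomial conditioning bounds. Up to an arbitrarily small power, the tolerable fraction is the largest of $1/d$, $1/\kappa$, and $\sqrt\mu$. To do better, an estimator must use structure that these three quantities do not capture.

The result concerns classes of observation matrices and does not classify individual ones. It leaves open the case of constant $\kappa$, the lower-order factors, and whether the reduction can run in polynomial time.

## Appendix

### Proof of Theorem 1

The averaged noise of a good agent has expected norm at most $C/\sqrt t$. Changing one sample changes this norm by at most $2C/t$. By McDiarmid's inequality and a union bound, with probability at least $1-\zeta/2$,
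$$\|m_j-H_j\theta^*\|_2\le\Delta_t\quad\text{for all good }j.$$
Assume this event.

For $v\in\mathbb R^d$, let $\ell(v)$ be the $\lceil n/2\rceil$-th smallest of the numbers $\|H_jv\|_2$. More than $n/2$ of them are at least $\ell(v)$. Applying Assumption 1 to the $\lceil n/2\rceil$ smallest gives
$$\ell(v)^2\ge\max\{v^\top M_{\mathcal V}v/\kappa,\ \mu\|v\|_2^2\}. \tag{3}$$

*(a)* Put $v=x_i(t)-\theta^*$. Optimality and the triangle inequality give
$$\sum_j\|H_jv\|_2-2\sum_{j\in\mathcal A}\|H_jv\|_2\le2n\Delta_t .$$
The first sum is at least $n\ell(v)/2$. By Cauchy–Schwarz, the bound $\|H_j\|_2\le1$, and (3),
$$\sum_{j\in\mathcal A}\|H_jv\|_2\le\min\{\sqrt{bn\kappa},\,b/\sqrt\mu\}\,\ell(v)\le n\ell(v)/8.$$
Hence $\ell(v)\le8\Delta_t$, and (3) gives the claim. If the program is solved only to additive accuracy $\gamma$, the same argument adds $4\gamma/(n\sqrt\mu)$ to the error.

*(b)* A sample contains only good agents with probability at least $e^{-2c_0db/n}$. Condition on this event. For each $v$, by (3), the set $\{j:\|H_jv\|_2^2\ge\mu\|v\|_2^2\}$ contains at least a quarter of the good agents.

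These sets have VC dimension $O(d)$, by Warren's bound on the sign patterns of quadratics in $d$ variables [26]. By uniform convergence [27], for large $c_0$ and with probability at least $1/2$, each of them contains at least an eighth of the sample. The least-squares fit then has error at most $\sqrt{8/\mu}\,\Delta_t$. Its residual at every good agent is therefore at most $4\Delta_t/\sqrt\mu$.

With probability at least $1-\zeta/2$, some trial has this property. The selected fit then has residual at most $4\Delta_t/\sqrt\mu$ at no fewer than $n-2b\ge n/2$ good agents. Its error $v$ satisfies $\|H_jv\|_2\le5\Delta_t/\sqrt\mu$ at those agents, and Assumption 1 finishes the proof. ∎

### Proof of Lemma 1

Let $1\le|S|\le h^r$ and $Z=2mrh$. Consider polynomials $R(X,Y_0,\dots,Y_{r-1})$ of degree less than $Z$ in $X$ and less than $2h$ in each $Y_j$. They form a space of dimension $Z(2h)^r\ge2Zh^r$.

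For $f\in S$, the polynomial $R\langle f\rangle=R(X,f,\dots,f^{(r-1)})$ has at most $2Z-1$ coefficients. So some nonzero $R$ satisfies $R\langle f\rangle=0$ for all $f\in S$. Choose one of least total degree in the $Y$ variables.

This $R$ must involve some $Y_j$. Take the largest such $j$, and let $R_j=\partial R/\partial Y_j$. Since $2h\le p$, we have $R_j\ne0$. By minimality, $R_j\langle f\rangle\ne0$ for some $f\in S$. This polynomial has fewer than $2Z\le p/8$ roots.

Let $\beta$ be a nonroot, and suppose that $\tilde f\in S$ has $g_\beta(\tilde f)=g_\beta(f)$. Differentiating $R\langle\tilde f\rangle=0$ exactly $i\ge1$ times expresses $R_j\langle\tilde f\rangle\,\tilde f^{(j+i)}$ as a fixed polynomial in $X$ and the lower derivatives of $\tilde f$. The same identity holds for $f$. By induction, all derivatives of $f$ and $\tilde f$ agree at $\beta$. Their degrees are less than $p$, so $f=\tilde f$.

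Thus $f$ has at least $7p/8$ neighbors shared with no other element of $S$. Remove $f$ and induct on $|S|$. ∎

### Proof of Lemma 2

*(a)* This is the argument of [21]. Order the support as $x_1,x_2,\dots$ by decreasing $\|u(x_i)\|$. Let $d_i$ count the neighbors of $x_i$ that are adjacent to no earlier element. Then $d_1+\dots+d_i\ge3pi/4$.

At each output, bound the seminorm from below by that of the first summand minus those of the others. Summation by parts gives
$$\sum_y\|\Gamma u(y)\|\ge\sum_i(2d_i-p)\|u(x_i)\|\ge\frac p2\sum_i\|u(x_i)\| .$$

*(b)* First suppose that $\|u\|_0\le K_0$. Let $Z$ be the positions of the $K$ largest entries of $\Gamma u$, and write $\mathcal N(S)$ for the neighborhood of $S$. Choose $S_0\subseteq\operatorname{supp}u$ to maximize
$$\tfrac34p|S_0|-|\mathcal N(S_0)\setminus Z|.$$
Comparison with the empty set gives $\frac78p|S_0|-K\le\frac34p|S_0|$, so $|S_0|\le8K/p\le K$.

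By maximality, every $S\subseteq\operatorname{supp}u\setminus S_0$ has at least $\frac34p|S|$ neighbors outside $Z\cup\mathcal N(S_0)$. Delete the inputs $S_0$ and the outputs $Z\cup\mathcal N(S_0)$, and apply (a). This gives $\sigma_K(u)\le\sigma_K(\Gamma u)$.

For general $u$, apply this inequality to the $K_0$-truncation of $u$. The claim follows because $\sigma_K$ is $1$-Lipschitz in $\ell_1$ and $\Gamma$ has $\ell_1$ operator norm at most $p$. ∎

### Proof of Lemma 3

Put $\rho=20\tau$, so that $A=p^\rho$, and let $h=\lfloor p/(32m^2)\rfloor$. By (1), $h\ge p^{1-1/J}$. For large $m$ we have $J\rho\le m$. Lemma 1 therefore shows that, for $1\le j\le J$,
$$\text{the family with output space }\mathbb F_p^{j\rho}\text{ is }A^{j-1}\text{-expanding}. \tag{4}$$
Inputs shorter than $m$ are padded with zeros. In this proof $g_\beta$ has output length $r=4k\rho$. It is $K_0$-expanding for $K_0=A^{4k-1}\ge p^4K^3$.

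**Digests and contexts.** Place the variables at the leaves of a complete binary tree, and identify each node with its set $I$ of leaves. Extend $a_I\in\{0,1\}^I$ by zeros, and define its *digest*
$$z_{I,\beta}(a_I)=\big(g_\beta(a_I),\,g_\beta(Ba_I)\big)\in\mathbb F_p^{2r}.$$
The digests form a $K_0$-expanding family, because their first components do. If $I$ has children $L$ and $R$, linearity gives $z_{I,\beta}=z_{L,\beta}+z_{R,\beta}$.

Each node also has *contexts*, which summarize the variables outside it. A context $c$ has a value $s_c(a)\in\mathbb F_p^r$. The root has one context, of value $0$. For each context $c$ of an internal node $I$ and all $\beta,\gamma,\lambda\in\mathbb F_p$:

- $L$ has a context $(c,\gamma,\lambda)$ of value $g_\lambda(s_c(a),z_{R,\gamma}(a_R))$;
- $R$ has a context $(c,\beta,\lambda)$ of value $g_\lambda(s_c(a),z_{L,\beta}(a_L))$.

**Tables.** For each pair $(I,c)$ we introduce the following tables of real unknowns. Each has a *reading map* from pairs $(s,a_I)$ to its index set.

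| Table | Present at | Index set | Reading map |
|---|---|---|---|
| $E_{I,c,\beta}$ | all nodes | $\mathbb F_p^{3r}$ | $(s,z_{I,\beta}(a_I))$ |
| $T_{I,c,\beta,\gamma}$ | internal nodes | $\mathbb F_p^{5r}$ | $(s,z_{L,\beta}(a_L),z_{R,\gamma}(a_R))$ |
| $P_{I,c}$ | leaves | $\mathbb F_p^r\times\{0,1\}$ | $(s,a_I)$ |

Pad every table to $p^{5r}=A^J$ entries with entries fixed to zero. The number of tables is at most $2m\cdot p^{2\tau}\cdot2p^2\le p^{2\tau+3}$.

The subspace $\mathcal C$ is defined by the following homogeneous linear constraints, imposed for all indices.

- (C1) All tables have the same sum.
- (C2) At a leaf, $E_{I,c,\beta}$ is the pushforward of $P_{I,c}$ under the reading map of $E_{I,c,\beta}$.
- (C3) At an internal node, $E_{I,c,\beta}$ is the pushforward of $T_{I,c,\beta,\beta}$ under $(s,z,z')\mapsto(s,z+z')$.
- (C4) The pushforward of $T_{I,c,\beta,\gamma}$ under $(s,z,z')\mapsto(g_\lambda(s,z'),z)$ is $E_{L,(c,\gamma,\lambda),\beta}$. Its pushforward under $(s,z,z')\mapsto(g_\lambda(s,z),z')$ is $E_{R,(c,\beta,\lambda),\gamma}$.
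- (C5) At the root, $E_{I,c,\beta}(s,z)=0$ unless $s=0$ and the second component of $z$ is $g_\beta(\xi)$.

For a solution $a$, let $x_a$ have, in each table at $(I,c)$, a single $1$ at the reading of $(s_c(a),a_I)$. It satisfies all the constraints. Properties 1 and 2 and the time bound follow.

To prove property 3, fix $f\in\mathcal C$ and put $e_j=p^{5j}\sigma_K(f)$. All distances below are in $\ell_1$.

**Claim 1.** *For each node $I$ of height $j$ and each of its contexts $c$, there is a real function $\nu_{I,c}(s,a_I)$ with at most $K$ nonzero values such that every table at $(I,c)$ is within $e_j$ of the pushforward of $\nu_{I,c}$ under its reading map.*

The claim is proved in the next section. Let $e=e_\tau$.

**The root.** Call $(s,a)$ *valid* if $s=0$ and $a$ is a solution. In the graph of the root's $E$-reading maps, delete the outputs permitted by (C5). Valid pairs lose all their neighbors.

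An invalid pair loses fewer than $m\le p/8$ neighbors. Indeed, either $s\ne0$, or $Ba-\xi$ represents a nonzero polynomial over $\mathbb F_p$ of degree less than $m$. So Lemma 2(a) applies to the invalid part of the root's function $\nu$. The $p$ root $E$-tables vanish on the remaining outputs, so this part has norm at most $pe$. Write $\nu^*(a)$ for the valid part.

**Descent.** Push $\nu_{I,c}$ forward under
$$(s,a_L,a_R)\mapsto\big(g_\lambda(s,z_{R,\gamma}(a_R)),\,a_L\big).$$
By (C4) and Claim 1, both the result and $\nu_{L,(c,\gamma,\lambda)}$ reproduce each of the $p$ tables $E_{L,(c,\gamma,\lambda),\beta}$ within $e$. Their difference has at most $2K\le K_0$ nonzero values, so its norm is at most $2pe$ by Lemma 2(a). The same holds for $R$.

By induction on depth, every $\nu_{I,c}$ is within $(2\tau+1)pe$ of the pushforward of $\nu^*$ under $a\mapsto(s_c(a),a_I)$. Summing over the tables gives
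$$\Big\|f-\sum_a\nu^*(a)x_a\Big\|_1\le W(2\tau+2)pe\le p^{7\tau+5}\sigma_K(f).\qquad∎$$

### Proof of Claim 1

At a leaf, take the $K$-truncation of $P_{I,c}$ and use (C2).

Now let $I$ have height $j\ge1$, and write $e=e_{j-1}$. Collect the tables $T_{I,c,\beta,\gamma}$ into one array $T(s;\beta,z;\gamma,z')$. Let $T'$ be its $K$-truncation, so that $\|T-T'\|_1\le\sigma_K(f)\le e$.

Let $S_L$ be the set of strings $a_L$ that occur in the support of some $\nu_{L,(c,\gamma,\lambda)}$. Then $|S_L|\le p^2K$. Let $\Phi_L$ send a function on $S_L$ to its $p$ pushforwards under the digests, and let $U_L$ be the image of $\Phi_L$. Define $S_R$, $\Phi_R$, and $U_R$ in the same way. On arrays, these maps act on the corresponding index only.

**Step 1: the fibers of $T'$ are close to $U_L$ and $U_R$.** Fix $\gamma$, and consider the vector-valued function
$$u(s,z')=T'(s;\,\cdot\,;\gamma,z').$$
It has at most $K$ nonzero values. Apply Lemma 2(a) to it, with the family $(g_\lambda)$ and the seminorm $\operatorname{dist}(\cdot,U_L)$.

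If $T$ were used in place of $T'$, then by (C4) the array $\Gamma u$ would consist of the $p^2$ tables $E_{L,(c,\gamma,\lambda),\beta}$. By induction, these are within total distance $p^2e$ of an array all of whose $(\beta,z)$-fibers lie in $U_L$. Sum over $\gamma$ and account for $T-T'$ to obtain
$$\sum_{s,\gamma,z'}\operatorname{dist}\big(T'(s;\cdot\,;\gamma,z'),U_L\big)\le p^3e+pe\le2p^3e. \tag{5}$$
By symmetry,
$$\sum_{s,\beta,z}\operatorname{dist}\big(T'(s;\beta,z;\cdot),U_R\big)\le2p^3e. \tag{6}$$

**Step 2: joining the two sides.** By (5), there is an array $Y(s,a_L;\gamma,z')$, with $a_L\in S_L$, such that $\|T'-\Phi_LY\|_1\le2p^3e$. By (6), the $(\gamma,z')$-fibers of $\Phi_LY$ have total distance at most $4p^3e$ from $U_R$.

For each $s$, apply Lemma 2(a) to $a_L\mapsto Y(s,a_L;\cdot)$, with the digests of $L$ and the seminorm $\operatorname{dist}(\cdot,U_R)$. This is allowed because $|S_L|\le K_0$. It gives
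$$\sum_{s,a_L}\operatorname{dist}\big(Y(s,a_L;\cdot),U_R\big)\le4p^3e .$$
Hence some function $\nu'$ on $\mathbb F_p^r\times S_L\times S_R$ satisfies $\|Y-\Phi_R\nu'\|_1\le4p^3e$. Therefore
$$\|T-\Phi_L\Phi_R\nu'\|_1\le e+2p^3e+4p^4e\le5p^4e. \tag{7}$$
We may choose $Y$ and $\nu'$ to vanish at every $s$ that does not occur in the support of $T'$. Then $\|\nu'\|_0\le K|S_L||S_R|\le K_0$.

**Step 3: restoring sparsity.** Let $\Gamma$ now belong to the $K_0$-expanding family $(s,a_I)\mapsto(s,z_{I,\beta}(a_I))$. By (7), (C3), and the additivity of digests, $\Gamma\nu'$ is within $5p^4e$ of $(E_{I,c,\beta})_\beta$. The latter is a subvector of $f$, so $\sigma_K(\Gamma\nu')\le6p^4e$. Lemma 2(b) gives $\sigma_K(\nu')\le6p^4e$.

Let $\nu_{I,c}$ be the $K$-truncation of $\nu'$. It reproduces every table at $(I,c)$ within $11p^4e\le e_j$. ∎

### Proof of Lemma 4

Choose $k\ge\max\{2,78/\eta\}$, and take $\mathcal C$ from Lemma 3. For large $m$,
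$$Wp^{2J}\le A,\qquad 2(k+1)J^{k+1}\le A. \tag{8}$$

**Levels.** A vector at *level $j$*, for $1\le j\le J$, consists of $Wp^{J-j}$ tables indexed by $\mathbb F_p^{j\rho}$, a set of size $A^j$. Thus $\mathcal C$ lies at level $J$.

For $j\ge2$, let $\Gamma_j$ replace each table by its $p$ pushforwards to $\mathbb F_p^{(j-1)\rho}$ under the family of Lemma 1. By (4), this is the operator of an $A^{j-2}$-expanding family. Let $\pi_J$ be the identity, and let $\pi_{j-1}=\Gamma_j\pi_j$.

Each row of $\pi_j$ sums a subset of the entries of one original table. For $f\in\mathcal C$, every table of $\pi_jf$ has sum $\mathfrak m(f)$. For a solution $a$, every table of $\pi_jx_a$ has a single $1$ and zeros elsewhere.

**Construction.** Let $\mathcal T$ consist of the tensors $T\in\mathcal C^{\otimes(k+1)}$ with the following property:

$(*)$ For every row $\psi$ of any $\pi_j$, contracting any one mode of $T$ with $\psi$ and any other mode with $\psi-\mathfrak m$ gives zero.

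For a tuple $\mathbf j$ of levels, let $|\mathbf j|$ be its sum. Let $T_{\mathbf j}$ be obtained by applying $\pi_{j_i}$ to mode $i$ of $T$, for each $i$. Define
$$\mathcal W=\big\{(T_{\mathbf j})_{|\mathbf j|\le k^2}:\ T\in\mathcal T\big\}.$$

The coordinates of $\mathcal W$ fall into at most $(JWp^J)^{k+1}\le A^{k+1}$ product tables, each of size at most $A^{k^2}$. Pad with zeros to length $N=A^{k^2+k+1}$. All product tables of a vector $v\in\mathcal W$ have the same sum, which we denote by $\mathfrak m(v)$. A basis of $\mathcal W$ can be found by Gaussian elimination in time $2^{O(\tau^2)}$.

If $a$ is a solution, then $x_a^{\otimes(k+1)}$ satisfies $(*)$, since $\psi(x_a)\in\{0,1\}$ and $\mathfrak m(x_a)=1$. Its image $x$ has a single $1$ in each product table. Hence $\mathfrak m(x)=1$ and $\|x\|_0\le A^{k+1}\le N^\eta$.

It remains to prove (2).

**Step 1: two inequalities for one mode.** For $u$ at level $j$, put $\chi(u)=A^{-j/2}[u]$. For tensors, put $\chi(T_{\mathbf j})=A^{-|\mathbf j|/2}[T_{\mathbf j}]$.

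The square root of the $q$-th largest entry of $|u|$ is at most $[u]/q$. It follows that $\sigma_q(u)\le[u]^2/q$. Thus, for $u$ at level $j\ge2$ and every integer $K'\ge0$, Lemma 2(b) gives
$$\sigma_{K'}(u)\le\sigma_{K'}(\Gamma_ju)+A^4\chi(u)^2. \tag{9}$$

Iterate (9) with $K'=0$ down to level $1$, where $\|u\|_1\le A\chi(u)^2$. Writing $u_{j'}$ for the image of $u$ at level $j'$, we obtain
$$\sqrt{\|u\|_1}\le A^2\sum_{j'\le j}\chi(u_{j'}). \tag{10}$$
Next, iterate (9) with $K'=K$ from level $J$ down to level $k+2$, where $\sigma_K(u)\le A^2\chi(u)^2$. This gives
$$\sqrt{\sigma_K(f)}\le A^2\sum_{j'>k}\chi(\pi_{j'}f). \tag{11}$$

Inequality (10) has the form $\sqrt{\|u\|_1}\le[\Psi u]$, for the linear map $\Psi u=(A^{4-j'}u_{j'})_{j'\le j}$. Such inequalities tensorize. To see this, let $\Psi$ and $\Psi'$ both have this property, let $Z$ be a matrix, and put $Z'=(I\otimes\Psi')Z$. The triangle inequality in $\ell_2$ gives
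$$\sqrt{\|Z\|_1}\le\Big(\sum_x\Big(\sum_y\sqrt{|Z'(x,y)|}\Big)^2\Big)^{1/2}\le\sum_y\sqrt{\|Z'(\cdot,y)\|_1}\le[(\Psi\otimes\Psi')Z].$$
Consequently, every tensor $F$ with $k$ modes satisfies
$$\sqrt{\|F_{\mathbf j}\|_1}\le A^{2k}\sum_{\mathbf j'\le\mathbf j}\chi(F_{\mathbf j'})\le A^{3k}\max_{\mathbf j'\le\mathbf j}\chi(F_{\mathbf j'}), \tag{12}$$
where tuples are compared coordinatewise.

**Step 2: a slice that excludes the solution.** Let $v\in\mathcal W$ be the image of $T\in\mathcal T$. Suppose first that there is a unique solution $a$ and that $\mathfrak m(v)=0$.

Every product table of $v$ sums to zero and contains exactly one point of $\operatorname{supp}x$. So at least half of $\|v\|_1$ lies outside $\operatorname{supp}x$. Each coordinate outside $\operatorname{supp}x$ uses, in some mode, a row $\psi$ with $\psi(x_a)=0$.

There are at most $J^{k+1}(k+1)A^{J+1}$ choices of a tuple of levels, a mode, and a row. By (8), one choice with $\psi(x_a)=0$ has the following property. If $F$ is the contraction of that mode of $T$ with $\psi$, and $\mathbf j$ lists the other $k$ levels, then
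$$\|F_{\mathbf j}\|_1\ge A^{-J-2}\|v\|_1. \tag{13}$$
If there is no solution, the same count gives (13) for every $v\in\mathcal W$, with no restriction on $\psi$.

Let $M$ be $k^2$ minus the level of $\psi$. Then $M\ge k^2-J$ and $|\mathbf j|\le M$. Every $F_{\mathbf j'}$ with $|\mathbf j'|\le M$ is a subvector of $v$.

By $(*)$, all fibers of $F$ lie in the subspace $\mathcal D=\{f\in\mathcal C:\psi(f)=\mathfrak m(f)\}$. We claim that
$$\|f\|_1\le A\,\sigma_K(f)\qquad\text{for all }f\in\mathcal D. \tag{14}$$
If there is no solution, this is immediate from Lemma 3. Otherwise, Lemma 3 gives a scalar $\alpha$ with $\|f-\alpha x_a\|_1\le p^{7\tau+5}\sigma_K(f)$. On $\mathcal C$, the functional $\mathfrak m-\psi$ sums a subset of one table. It vanishes at $f$ and equals $1$ at $x_a$, so $|\alpha|\le\|f-\alpha x_a\|_1$. Hence $\|f\|_1\le(1+W)p^{7\tau+5}\sigma_K(f)$, which proves (14).

**Step 3: raising the levels.** For $f\in\mathcal D$ and any level $j$, Cauchy–Schwarz and (8) give
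$$\chi(\pi_jf)^2\le Wp^{J}\|\pi_jf\|_1\le Wp^{2J}\|f\|_1\le A\|f\|_1.$$
Together with (14) and (11), this yields
$$\chi(\pi_jf)\le A^3\sum_{j'>k}\chi(\pi_{j'}f). \tag{15}$$

The fibers of $F$ in one mode remain in $\mathcal D$ when linear maps are applied to the other modes. Sum (15) over these fibers. It follows that, in any tuple of levels, the level of any chosen mode can be replaced by some level greater than $k$, while $\chi$ decreases by a factor of at most $JA^3\le A^4$.

Start from a tuple attaining the maximum in (12). Its sum is at most $M$. Make the replacement in modes $1,2,\dots$, and stop as soon as the sum exceeds $M-J$, possibly before any replacement.

The process stops within $k$ steps, because $k$ replacements make the sum larger than $k^2$. Each step adds less than $J$, so the final tuple $\mathbf j^*$ satisfies $M-J<|\mathbf j^*|\le M$. By (12) and (13),
$$[v]^2\ge A^{|\mathbf j^*|}\chi(F_{\mathbf j^*})^2\ge A^{k^2-2J}\,A^{-14k}\,A^{-J-2}\,\|v\|_1=N A^{-(75k+3)}\|v\|_1 .$$
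Since $75k+3\le\eta k^2$, this is at least $N^{1-\eta}\|v\|_1$. ∎

### Proof of Theorem 2

Suppose that such an algorithm exists. We decide satisfiability in randomized quasi-polynomial time with one-sided error. We may decrease $\delta$ and assume that it is rational. Put $\eta=\delta/10$.

**A Boolean system.** The Valiant–Vazirani reduction [28] maps a formula to a circuit in randomized polynomial time. An unsatisfiable formula always gives an unsatisfiable circuit. A satisfiable one gives a circuit with exactly one satisfying input, with at least inverse-polynomial probability.

Write the circuit with NAND gates. For bits $a_1,a_2,a_3$, we have $a_3=\mathrm{NAND}(a_1,a_2)$ exactly when
$$a_1+a_2+2a_3-a_4=2$$
for some bit $a_4$, which is then unique. Use one such equation for each gate and set the output to $1$. Pad with variables fixed to $0$ and with trivial equations. The result is a sufficiently large Boolean system with as many solutions as the circuit.

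Apply Lemma 4, and let $\mathcal W_0=\mathcal W\cap\ker\mathfrak m$. We will accept only after finding a nonzero vector in $\mathcal W$ with at most $N^\eta$ nonzero entries. By (2), this never happens for an unsatisfiable formula. All computations are cut off at their time bounds. It remains to find $x$ when the solution is unique.

Compute the vector $y^\circ\in\mathcal W$ of least Euclidean norm with $\mathfrak m(y^\circ)=1$. If $\mathcal W_0=\{0\}$, then $x=y^\circ$. Otherwise, let $d=\dim\mathcal W_0$. Gram–Schmidt orthogonalization and rational scaling give an $N\times d$ matrix $Q$ whose columns are orthogonal, span $\mathcal W_0$, and have norms in $[1/2,1]$. Then
$$y^\circ=Q\theta^\circ+x$$
for some $\theta^\circ$. Since $y^\circ\perp\mathcal W_0$, we have $\|\theta^\circ\|_2\le2\|x\|_2\le2N$.

**The agents.** Let $n=N^2$, and choose a power of two $\varrho\in[N^{2\eta-1},2N^{2\eta-1}]$. Draw $q_1,\dots,q_n\in\{0,\pm1\}^N$ with independent entries, each nonzero with probability $\varrho$ and with a uniform sign. Set
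$$R=\lceil4N^{2\eta}\rceil,\qquad H_i=q_i^\top Q/R,\qquad y_i=q_i^\top y^\circ/R .$$

With probability $1-o(1)$, the following two properties hold.

- (P1) Each $q_i$ has at most $R$ nonzero entries. Each coordinate is nonzero in at most $4N^{2\eta-1}n$ of the vectors $q_i$.
- (P2) For every $v\in\mathcal W_0$, all but at most $\varepsilon n/2$ agents satisfy $|q_i^\top v|\ge\frac14N^{-1-\eta}\|v\|_1$.

Property (P1) follows from Chernoff's bound and a union bound.

For (P2), fix $v\in\mathcal W_0$ with $\|v\|_1=1$. Call an entry *large* if its magnitude is at least $\frac14N^{-1-\eta}$. The other entries contribute at most $\frac12N^{(1-\eta)/2}$ to $[v]$. By (2) and Cauchy–Schwarz, there are at least $N^{1-\eta}/4$ large entries.

With probability $1-o(1)$, the support of $q_i$ contains at least $N^\eta/8$ of them. The Erdős–Littlewood–Offord inequality [29] states that a random signed sum with $s$ coefficients of magnitude at least $\lambda$ lies in $(-\lambda,\lambda)$ with probability $O(s^{-1/2})$. So the inequality in (P2) fails for one agent with probability $o(1)$, uniformly in $v$.

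The failure sets are slabs in $\mathbb R^N$, a class of VC dimension $O(N)$. Since $n=N^2$, uniform convergence [27] shows that, with probability $1-o(1)$, all their empirical frequencies are $o(1)$. This proves (P2).

**The promises.** Assume (P1) and (P2), and let $D=\lceil N^{1+5\eta}\rceil$. Then $d\le D$, $n\le D^2$, and $\|H_i\|_2\le1$.

Let $v=Q\theta$ and $|S|\ge\varepsilon n$. By (P2),
$$\theta^\top M_S\theta\ge\frac{\|v\|_1^2}{32R^2N^{2+2\eta}}. \tag{16}$$
Each $|q_i^\top v|$ is at most $\|v\|_1$. By (P1), their average is at most $4N^{2\eta-1}\|v\|_1$. Therefore
$$\theta^\top M_{\mathcal V}\theta\le\frac{4N^{2\eta-1}\|v\|_1^2}{R^2}. \tag{17}$$

The right side of (17) is $128N^{1+4\eta}$ times that of (16). For large $N$ this factor is at most $D$, so $M_S\succeq M_{\mathcal V}/D$. Since $\|v\|_1\ge\|\theta\|_2/2$, inequality (16) also gives $M_S\succeq D^{-2}I$ for large $N$.

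Finally, $y_i=H_i\theta^\circ$ unless the support of $q_i$ meets that of $x$. By (P1), the number of exceptions is at most
$$4N^{3\eta-1}n\le D^{-1+\delta}n$$
for large $N$.

**Recovering $x$.** We maintain $\theta_l$ and $r_l$ with $\|\theta_l-\theta^\circ\|_2\le r_l$, starting from $\theta_0=0$ and $r_0=2N$. The measurements $(y_i-H_i\theta_l)/r_l$ satisfy the promises with $\theta^*=(\theta^\circ-\theta_l)/r_l$. Run the algorithm on them, and abandon the attempt if its output has norm greater than $2$.

Round the output coordinatewise to multiples of $1/(4N)$, obtaining $\hat\theta$. Set
$$\theta_{l+1}=\theta_l+r_l\hat\theta,\qquad r_{l+1}=\tfrac34r_l .$$
The invariant is preserved with probability at least $1/10$, and all bit lengths remain polynomial in $N$.

After $O(\log N)$ successful steps, $r_l<1/2$. Every entry of $y^\circ-Q\theta_l$ then differs from the corresponding entry of $x$ by less than $1/2$. Rounding to integers gives $x$.

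One attempt, including the Valiant–Vazirani step, succeeds with probability $2^{-O(\log^2m)}$. It takes quasi-polynomial time in $m$, because $N=2^{O(\log^2m)}$. Repeating it $2^{O(\log^2m)}$ times gives $\mathrm{NP}\subseteq\mathrm{RQP}$. ∎

### Proof of Corollary 1

The positive statement follows from Theorem 1, since $\min\{d,\kappa,\mu^{-1/2}\}=d^{e_*}$.

For the negative statement, we may assume that $\delta\le1$. Take an input of Theorem 2 with parameters $D$, $\delta/2$, and $\varepsilon=1/2$. Enlarge its dimension to $d=\lceil D^{1/e_*}\rceil$ by replacing each $H_i$ with the block-diagonal matrix $\operatorname{diag}(H_i,I)$. Pad $\theta^*$ and the measurements with zeros.

Since $d^a\ge D$ and $d^c\ge D$, Assumption 1 holds with $\kappa=d^a$ and $\mu=d^{-2c}$. For large $D$, the fraction of faults is at most $D^{-1+\delta/2}\le d^{-e_*+\delta}$. The size has grown only polynomially in $D$. A quasi-polynomial-time estimator for the enlarged instance would therefore solve the problem of Theorem 2. ∎
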